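# A Rate-Distortion Limit for Private Wasserstein Generators at Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a private generator learns when it succeeds in minimizing the Wasserstein distance to its $n$ training records. The $d$ columns form independent, identically distributed groups of fixed size, $d\to\infty$, and $(\log n)/d$ has a finite limit. For $(\varepsilon,\delta)$-private algorithms with $\varepsilon=o(d)$ and $\delta\to0$, we determine all attainable pairs of training loss and true error. They form a convexified rate-distortion-perception region. If the groups have a density, every such algorithm with asymptotically minimal loss learns, group by group, Shannon's optimal reproduction law instead of the data law. In particular, independent bounded continuous columns collapse onto finitely many values. The condition $d=o(\log n)$ in the analysis of `PrAda-GAN` is therefore necessary for consistency of its Wasserstein objective, even for the empty Bayes network.

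## 1 Introduction

Synthetic tables allow sensitive records to be analyzed without being shared, and differential privacy (DP) limits what such tables reveal. Many DP synthesizers first discretize every column. Generative adversarial networks (GANs) offer a way to avoid this step.

Jia, Ma, Li and Wang (2025) proposed `PrAda-GAN`, which fits a sequential generator under a Wasserstein objective and selects a Bayes network with a group lasso penalty. Their bounds add an estimation term, a private optimization error, and the error of approximating Lipschitz discriminators. They state that the estimation term improves from $n^{-1/d}$ to $n^{-1/s}$, where $s$ is the size of the largest ancestor set.

However, the analysis assumes $d=o(\log n)$, whereas $(\log n)/d$ lies between $0.4$ and $1.2$ on their three real datasets. Since the final exponent involves only $s$, one may hope that the assumption can be removed for sparse networks.

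In this paper, we show that it cannot, and we identify what the objective learns once it fails. The training set acts as a random codebook with $(\log n)/d$ nats per column, and the objective rewards the generator for imitating lossy compression at that rate. Our contributions are:

- For any data law, under a second-moment condition, we show that a private generator fits its training set essentially no better than a data-independent generator fits $O(e^{\varepsilon}n)$ records.

- For i.i.d. groups of columns and $\varepsilon=o(d)$, we determine the exact limiting trade-off between training loss and true error, over all architectures and optimizers. For $\varepsilon$ proportional to $d$, we determine the smallest training loss.

- For groups with a density, we identify the limit of every effective private optimizer. Independent bounded columns of finite differential entropy concentrate on between $n^{1/d}$ and $O(n^{2/d})$ values, whatever the group lasso tuning. In a Gaussian network, independent root columns become dependent.

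- In fixed dimension, we give a network with $s=2$ for which optimization error plus true error is at least of order $n^{-6/d}$. So effective optimization does not imply the rate $n^{-1/s}$ there either.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the theorems, Section 5 works out examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Minimum Wasserstein Estimation.** The empirical Wasserstein loss generalizes poorly in high dimension (Arora et al. 2017), and its minimizer can be biased (Bellemare et al. 2017). Closest to our question, Feizi et al. (2020) proved slow convergence for quadratic GANs with linear generators and Gaussian data, and Stanczuk et al. (2021) observed that cluster centers can have a smaller batch loss than real samples. The shrinkage in our Theorem 4 is of the same kind. Theorems 2 and 3 go further by giving the exact limit for a general group law, with no restriction on the generator.

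An explicit entropic penalty is known to produce deconvolution (Rigollet and Weed 2018), soft-thresholded covariances (Reshetova et al. 2021), and rate-distortion solutions (Yang et al. 2023). Our objective has no such penalty. The sample size alone creates the effect.

**Rate-Distortion Methods.** Blau and Michaeli (2019) introduced the rate-distortion-perception trade-off. See Saldi, Linder and Yüksel (2015) for coding with an output constraint, and Zhang et al. (2021) for the Gaussian formula. We borrow three ideas from this area:

- soft covering (Wyner 1975; Cuff 2013);
- the study of empirical distributions of good codes (Weissman and Ordentlich 2005);
- the discreteness of reproduction laws (Fix 1978; Rose 1994), with the zero counting of Dytso et al. (2020) and Polyanskiy and Wu (2020).

Coding converses do not apply directly, because our generator is chosen after seeing the codebook and could copy it. Lemma 1 uses privacy to rule this out.

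**Private and Structured Synthesis.** Boedihardjo, Strohmer and Vershynin (2022) and He, Vershynin and Zhu (2023) give rates for privately approximating an empirical law in fixed dimension. Bartl and Eckstein (2025) obtain graph-dependent rates with local estimators, and Birmpa and Hall (2026) study discriminators adapted to the graph. We study the unrestricted Lipschitz discriminator.

## 3 Framework

### 3.1 Problem Definition

Let $\mathcal D=(X_1,\dots,X_n)$ be i.i.d. from a law $P$ on $\mathbb R^d$, with empirical law $P_n$. An algorithm returns a generator, which we identify with the law $\widehat Q$ of one synthetic record.

**Definition 1 (Differential privacy).** An algorithm is $(\varepsilon,\delta)$-DP if $\mathbb P(\widehat Q(\mathcal D)\in S)\le e^\varepsilon\,\mathbb P(\widehat Q(\mathcal D')\in S)+\delta$ for all measurable $S$ and all $\mathcal D,\mathcal D'$ differing in one record.

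We write $\mathcal W$ and $\mathcal W_2$ for the Euclidean Wasserstein distances of orders 1 and 2, and $\rho$ for the Prokhorov metric. Logarithms are natural, and $t_+=\max(t,0)$.

### 3.2 Generators and Bayes Network

Split the columns into $m$ groups of size $s$, so that $d=ms$ and $x=(x^{(1)},\dots,x^{(m)})$. If the groups are independent, then $P$ is a Bayes network whose ancestor sets have size at most $s$. This is the case that Jia et al. highlight for their sparse rate.

Let $\widehat Q^{(j)}$ be the marginal of $\widehat Q$ on group $j$. The normalized *training loss* and *true error* are

$$
L_m=\frac{\mathbb E\,\mathcal W(\widehat Q,P_n)}{\sqrt m},\qquad E_m=\frac{\mathbb E\,\mathcal W(\widehat Q,P)}{\sqrt m}.
$$

### 3.3 Rate and Distortion

Fix a law $p$ on $\mathbb R^s$. For a law $\gamma$ on $\mathbb R^s\times\mathbb R^s$, let $\gamma_y$ be its second marginal, $I(\gamma)$ its mutual information, and $c(\gamma)=\int|x-y|^2d\gamma$. Let $\Gamma_R$ be the set of $\gamma$ with first marginal $p$, $c(\gamma)<\infty$ and $I(\gamma)\le R$. Shannon's distortion-rate function is

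$$
D(R)=\min_{\gamma\in\Gamma_R}c(\gamma).
$$

If $p$ has a density and $R>0$, the minimizer is unique (Lemma 5). Its second marginal is the *reproduction law* $q_R$. At $R=0$, the reproduction law $q_0$ is the point mass at the mean of $p$.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption A (Independent Groups).** $P=p^{\otimes m}$ for a fixed law $p$ on $\mathbb R^s$ with finite second moment. Moreover, $m\to\infty$ and $(\log n)/m\to R\in[0,\infty)$.

The columns within a group may have different laws and any dependence.

**Assumption B (No Memorization).** Either the algorithm is $(\varepsilon,\delta)$-DP with $\varepsilon=o(m)$ and $\delta\to0$, or its output lies in a data-independent finite set $\mathcal G$ with $(\log|\mathcal G|)/n\to0$.

The first alternative allows generators of any size. The second covers non-private networks described by $o(n)$ bits.

**Assumption C (Effective Optimization).** For every fixed law $q$ on $\mathbb R^s$ with finite second moment,

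$$
\mathbb E\,\mathcal W(\widehat Q,P_n)\le \mathbb E\,\mathcal W(q^{\otimes m},P_n)+o(\sqrt m).
$$

This is a weak form of Assumption 2 of Jia et al. As in their proof, we read that assumption with the returned discriminator being a best response. Suppose the discriminators are 1-Lipschitz and have approximation error $\mathcal A$. With optimization error $\mathcal E$, their assumption gives

$$
\mathcal W(\widehat Q,P_n)\le\mathcal W(Q_\theta,P_n)+\mathrm{penalty}(\theta)+\mathcal E+2\mathcal A
$$

for every generator $Q_\theta$ in the class. Hence Assumption C holds if $\mathcal E+\mathcal A=o(\sqrt d)$ and, for a $\mathcal W_2$-dense set of $q$, the class eventually contains $q^{\otimes m}$ at penalty $o(\sqrt d)$. When $s=1$ these comparators have no edges, so their penalty is zero for every tuning.

Assumptions B and C can be met together without knowing $p$. For data in a known cube and $n\varepsilon\to\infty$, run the exponential mechanism over a slowly refined net of laws $q$.

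The proofs also allow $q^{\otimes m}$ in Assumption C to be replaced by the empirical law of $n_g\ge n$ draws from it. This covers objectives with a fixed latent sample, with $\widehat Q$ the empirical law of the generated records.

### 4.2 Training Loss and True Error

We begin with a finite-sample statement that needs no structure on $P$.

**Theorem 1.** *Let the algorithm be $(\varepsilon,\delta)$-DP and put $\overline Q=\mathbb E\widehat Q$. Suppose that $\int\|x\|^2dP$ and $\int\|y\|^2d\overline Q$ are at most $B^2$. Then, for every $N\ge1$,*

$$
\mathbb E\,\mathcal W(\overline Q,P_N)\le\mathbb E\,\mathcal W(\widehat Q,P_n)+2B\sqrt{\frac{ne^\varepsilon}{N}+\delta},
\qquad
\mathcal W(\overline Q,P)\le\mathbb E\,\mathcal W(\widehat Q,P).
$$

Thus private access to the training set is worth about a factor $e^\varepsilon$ in sample size. The usual stability bound (Bassily et al. 2016) instead loses $e^\varepsilon-1$ times the diameter, which is vacuous at $\varepsilon=1$.

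Call a pair $(a,b)$ *attainable* if some sequence of algorithms satisfying Assumption B has $\limsup L_m\le a$ and $\limsup E_m\le b$. The algorithms may know $p$.

**Theorem 2.** *Suppose that Assumption A holds.*

*(i) The set of attainable pairs is the closed convex hull of*

$$
\big\{(a,b):\ a\ge\sqrt{c(\gamma)}\ \text{ and }\ b\ge\mathcal W_2(p,\gamma_y)\ \text{ for some }\gamma\in\Gamma_R\big\}.
$$

*(ii) If $\varepsilon/m\to\kappa\in(0,\infty)$ and $\delta\to0$, every sequence of $(\varepsilon,\delta)$-DP algorithms has $\liminf L_m\ge\sqrt{D(R+\kappa)}$. Some sequence of $(\varepsilon,0)$-DP algorithms attains this value.*

The region in (i) does not depend on the privacy level, and its smallest loss is $\sqrt{D(R)}$. If the generator class contains $P_n$, this value is also the smallest normalized private optimization error for the unpenalized objective. Part (ii) shows that the condition $\varepsilon=o(m)$ is sharp whenever $D(R)>0$.

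### 4.3 What Effective Optimization Learns

**Theorem 3.** *Suppose that Assumptions A, B and C hold and that $p$ has a density. Then $L_m\to\sqrt{D(R)}$,*

$$
\frac1m\sum_{j=1}^m\mathbb E\,\rho\big(\widehat Q^{(j)},q_R\big)\to0,
\qquad\text{and}\qquad
\liminf E_m\ge\mathcal W_2(p,q_R)>0 .
$$

*If instead $(\log n)/m\to\infty$, then Assumption C implies $E_m\to0$.*

For these data, an effective private optimizer is therefore consistent if and only if $d=o(\log n)$. When $\log n=o(d)$, almost every synthetic column collapses to its mean. The estimation problem itself is easy, since the sample contains $nm$ draws from $p$. The inconsistency is caused by the objective.

### 4.4 Fixed Dimension

A quantitative form of the bias persists when $d$ is fixed. Let $P^t$ be the law of $tX$ for $X\sim P$. It has the same Bayes network as $P$.

**Theorem 4.** *Let $p$ be uniform on the unit circle and $P=p^{\otimes m}$ with $m\ge2$, so that $s=2$ and $d=2m$. For every $n$ and every sample, if $\mathcal W(\widehat Q,P_n)\le\inf_{t\in[0,1]}\mathcal W(P^t,P_n)+\mathcal E$, then*

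$$
\mathcal W(\widehat Q,P)+\mathcal E\ \ge\ \frac{\sqrt m}{512}\,n^{-6/d}.
$$

For fixed $d$ and $\varepsilon$, the exponential mechanism over $t\in\{0,1/n,\dots,1\}$ has $\mathbb E\,\mathcal E=O(n^{-1}\log n)$. When $d>12$, its error exceeds $n^{-1/s}\log n$ by a polynomial factor. So the rate in Theorem 2 of Jia et al. cannot be deduced from effective optimization against Lipschitz discriminators. Their proof passes to discriminators that are additive over groups. That reduction relies on both laws factorizing, and $P_n$ does not factorize.

## 5 Examples

### 5.1 Bounded Columns

**Corollary 1 (Binning).** *In Theorem 3, let $s=1$ and $R\in(0,\infty)$, and let $p$ be a density on $[0,1]$ with differential entropy $h(p)$. Then $q_R$ has a finite support $S$, and*

$$
e^R\le|S|\le3+103\,e^{2R-2h(p)} .
$$

*For every $\eta>0$, the expected fraction of entries of a synthetic record that lie farther than $\eta$ from $S$ tends to zero.*

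Here $e^R=\lim n^{1/d}$. A method designed to avoid discretization thus discretizes at its optimum.

### 5.2 Gaussian Columns

Let $p=N(0,1)$ and $r=\sqrt{1-e^{-2R}}$. Under any $\gamma\in\Gamma_R$ the correlation is at most $r$, because $D(R)=e^{-2R}$. If $\gamma_y$ has standard deviation $t$, then

$$
c(\gamma)\ge e^{-2R}+(t-r)^2,\qquad \mathcal W_2(p,\gamma_y)\ge|1-t|.
$$

Centered Gaussian pairs with correlation $r$ attain both bounds. The region in Theorem 2 is therefore the convex set

$$
a\ge\sqrt{e^{-2R}+(1-r-b)_+^2},\qquad b\ge0 .
$$

Effective optimization produces columns with limiting law $N(0,r^2)$. At $n^{1/d}=1.5$ their variance is $5/9$. Conversely, a consistent generator must exceed the optimal normalized loss by at least $\sqrt{2-2r}-e^{-R}$.

### 5.3 Spurious Edges

**Corollary 2 (Wrong Network).** *Fix $R\in(0,\infty)$. Let $p$ be the law of $(Z^1,Z^2,Z^1+Z^2+e^{-R/2}Z^3)$, where the $Z^i$ are independent standard Gaussians. Under Assumptions A, B and C, the first two synthetic columns are dependent in an expected fraction $1-o(1)$ of the groups.*

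Both columns are roots of the true network. If $\widehat Q$ is the law of a sequential generator, one of them must have a false parent in each such group.

## 6 Conclusion

For i.i.d. groups of columns and logarithmic dimension, private minimization of the Wasserstein objective is a rate-distortion problem. This gives the exact trade-off between loss and error and shows that $d=o(\log n)$ is the threshold for consistency.

The results concern the idealized objective analyzed by Jia et al. They do not describe training against a small discriminator, which need not satisfy Assumption C. A guarantee for wider tables must exploit such a restriction, and cannot treat it as an approximation error to be driven to zero. For $\varepsilon$ proportional to $d$ we determined only the smallest loss, and the full region remains open.

## Appendix A: Proofs

Given $(\mathcal D,\widehat Q)$, draw $(X,Y)$ from a measurably chosen optimal coupling of $P_n$ and $\widehat Q$. Then $X\sim P$ unconditionally, and $\mathbb E\|X-Y\|=\mathbb E\,\mathcal W(\widehat Q,P_n)$. Let $X'\sim P$ be independent of everything else.

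### A.1 Proof of Theorem 1

**Lemma 1 (Private Matching).** *For an $(\varepsilon,\delta)$-DP algorithm and every measurable set $A$,*

$$
\mathbb P\big((X,Y,\widehat Q)\in A\big)\le ne^\varepsilon\,\mathbb P\big((X',Y,\widehat Q)\in A\big)+\delta .
$$

*For any algorithm with outputs in a fixed finite set $\mathcal G$, the same inequality holds with $\varepsilon=0$ and $\delta=\sqrt{\log|\mathcal G|/(2n)}$.*

**Proof.** The coupling is not private, so we use only its marginals. Put

$$
u(x,Q)=\min\big\{1,\ n\,Q\{y:(x,y,Q)\in A\}\big\}.
$$

Write $X=X_J$, where $J$ is uniform on $\{1,\dots,n\}$ given $(\mathcal D,\widehat Q)$. The conditional probability that $J=i$ and $(X_i,Y,\widehat Q)\in A$ is at most that of either event, hence at most $u(X_i,\widehat Q)/n$. Therefore

$$
\mathbb P\big((X,Y,\widehat Q)\in A\big)\le\frac1n\sum_{i=1}^n\mathbb E\,u(X_i,\widehat Q).\tag{1}
$$

Let $\widehat Q'$ be the output after $X_i$ is replaced by an independent copy. It has the law of $\widehat Q$ and is independent of $X_i$. Since $0\le u\le1$, privacy gives

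$$
\mathbb E\,u(X_i,\widehat Q)\le e^\varepsilon\,\mathbb E\,u(X_i,\widehat Q')+\delta=e^\varepsilon\,\mathbb E\,u(X',\widehat Q)+\delta .
$$

In the finite case, Hoeffding's maximal inequality bounds the right side of (1) by $\mathbb E\,u(X',\widehat Q)+\sqrt{\log|\mathcal G|/(2n)}$. In both cases we conclude with $\mathbb E\,u(X',\widehat Q)\le n\,\mathbb P((X',Y,\widehat Q)\in A)$. ∎

**Lemma 2 (Soft Covering).** *Let $\Pi$ couple two laws $P$ and $Q$ with second moments at most $B^2$. Suppose that $\Pi(A)\le M(P\otimes Q)(A)+\delta$ for all $A$. Let $P_N$ and $Q_{N'}$ be independent empirical laws, where $N\le N'\le\infty$ and $Q_\infty=Q$. Then*

$$
\mathbb E\,\mathcal W(P_N,Q_{N'})\le\int\|x-y\|\,d\Pi+2B\sqrt{M/N+\delta}.
$$

**Proof.** The minimum of the measures $\Pi$ and $M(P\otimes Q)$ has mass at least $1-\delta$. Let $f\le M$ be its density with respect to $P\otimes Q$, and put

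$$
a(x)=\int f(x,y)\,Q_{N'}(dy),\qquad b(y)=\int f(x,y)\,P_N(dx).
$$

For a 1-Lipschitz $\phi$ with $\phi(0)=0$,

$$
\begin{aligned}
\int\phi\,d(P_N-Q_{N'})&=\iint(\phi(x)-\phi(y))f\,dP_N\,dQ_{N'}+\int\phi\,(1-a)\,dP_N-\int\phi\,(1-b)\,dQ_{N'}\\
&\le\iint\|x-y\|f\,dP_N\,dQ_{N'}+\int\|x\|\,|1-a|\,dP_N+\int\|y\|\,|1-b|\,dQ_{N'} .
\end{aligned}
$$

The first term has mean at most $\int\|x-y\|\,d\Pi$. The function $\bar b=\mathbb Eb$ lies in $[0,1]$ $Q$-a.e., and $\int(1-\bar b)\,dQ\le\delta$. Thus

$$
\mathbb E\int(1-b)^2dQ_{N'}\le\frac1N\iint f^2\,dP\,dQ+\int(1-\bar b)^2dQ\le\frac MN+\delta .
$$

The same bound holds for $a$. Cauchy–Schwarz and Kantorovich duality finish the proof. ∎

**Proof of Theorem 1.** The law of $(X,Y)$ couples $P$ and $\overline Q$, while $(X',Y)\sim P\otimes\overline Q$. By Lemma 1, Lemma 2 applies with $M=ne^\varepsilon$ and $N'=\infty$. This is the first inequality. The second is the convexity of $\mathcal W(\cdot,P)$. ∎

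### A.2 Proof of Theorem 2

**Lemma 3 (Product Generators).** *Let $P=p^{\otimes m}$, and let $\gamma$ couple $p$ and $q$, both with finite second moment. Suppose that $I(\gamma)$ is finite and at most $\liminf(\log n)/m$. Then*

$$
\limsup m^{-1/2}\,\mathbb E\,\mathcal W(q^{\otimes m},P_n)\le\sqrt{c(\gamma)}.
$$

*The same holds for the empirical law of $n_g\ge n$ draws from $q^{\otimes m}$.*

**Proof.** If $I(\gamma)=0$, use the independent coupling. Otherwise, replacing $\gamma$ by $(1-\eta)\gamma+\eta\,p\otimes q$ strictly lowers the information and changes the cost by $O(\eta)$. So we may assume that $I(\gamma)<R'<\liminf(\log n)/m$ for some $R'$.

By the law of large numbers, the density of $\Pi=\gamma^{\otimes m}$ with respect to $P\otimes q^{\otimes m}$ exceeds $M=e^{mR'}$ with $\Pi$-probability $\delta_m\to0$. Apply Lemma 2 with $N=n$. Here $B=O(\sqrt m)$, $M/n\to0$, and $\int\|x-y\|\,d\Pi\le\sqrt{m\,c(\gamma)}$. ∎

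For the converse, let $K$ be the one-point compactification of $\mathbb R^s$, and let $\mathcal V$ be the compact space of laws on $K$. Set $|x-y|=\infty$ if exactly one of $x,y$ is infinite, and $|x-y|=0$ if both are. This cost is lower semicontinuous, and hence so are $c$ and $\mathcal W_2(p,\cdot)$.

Define a random law on $K\times K\times\mathcal V$, with coordinates $(x,y,v)$, by

$$
\tau_m=\frac1m\sum_{j=1}^m\delta_{(X^{(j)},\,Y^{(j)},\,\widehat Q^{(j)})}.
$$

By compactness, every subsequence has a further subsequence along which $\tau_m$ converges in distribution to a random law $\tau$. Subscripts denote its marginals.

**Lemma 4 (Limiting Empirical Law).** *Under Assumptions A and B, almost surely $\tau_x=p$ and $\mathrm{KL}(\tau\,\|\,p\otimes\tau_{yv})\le R$. Along the same subsequence,*

$$
\liminf L_m\ge\mathbb E\sqrt{c(\tau_{xy})},\qquad\liminf E_m\ge\mathbb E\,\mathcal W_2(p,\tau_y).
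$$

*Under the conditions of Theorem 2(ii), the same holds with $R+\kappa$ in place of $R$.*

**Proof.** Since $X\sim p^{\otimes m}$, the law of large numbers gives $\tau_x=p$.

For a continuous $f$ on $K\times K\times\mathcal V$, define the continuous function

$$
\tilde f(x,y,v)=f(x,y,v)-\log\int e^{f(x',y,v)}p(dx').
$$

The groups of $X'$ are independent, so $\exp\sum_j\tilde f(X'^{(j)},Y^{(j)},\widehat Q^{(j)})$ has conditional mean one given $(Y,\widehat Q)$. Markov's inequality and Lemma 1 give, for every $\eta>0$,

$$
\mathbb P\Big(\int\tilde f\,d\tau_m>R+\eta\Big)\le ne^\varepsilon e^{-m(R+\eta)}+\delta\to0 .
$$

Under the conditions of Theorem 2(ii), this holds with $R+\kappa$ instead. By the portmanteau theorem, almost surely $\int\tilde f\,d\tau\le R$ for all $f$ in a countable dense set. Jensen's inequality gives

$$
\int f\,d\tau-\log\int e^f\,d(p\otimes\tau_{yv})\le\int\tilde f\,d\tau\le R .
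$$

The Donsker–Varadhan formula now yields the bound on the divergence.

Next, $L_m=\mathbb E\sqrt{c((\tau_m)_{xy})}$, so the first lower bound follows from lower semicontinuity.

For the second, given $\widehat Q$, couple $Y$ optimally with $X''\sim P$. Let $\hat p$ be the empirical law of the groups of $X''$. Then

$$
m^{-1/2}\|Y-X''\|\ge\mathcal W_2((\tau_m)_y,\hat p)\ge\mathcal W_2((\tau_m)_y,p)-\mathcal W_2(\hat p,p).
$$

Since $p$ has a finite second moment, $\mathbb E\,\mathcal W_2(\hat p,p)\to0$. Lower semicontinuity applies again. ∎

**Proof of Theorem 2.** *(i)* Let $(a,b)$ be attainable. By Lemma 4, $c(\tau_{xy})$ is almost surely finite, and data processing gives $\tau_{xy}\in\Gamma_R$. The random point $(\sqrt{c(\tau_{xy})},\mathcal W_2(p,\tau_y))$ lies in the displayed set, so its mean lies in the closed convex hull. The pair $(a,b)$ dominates this mean coordinatewise, so it lies in the hull too.

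Conversely, take $\gamma\in\Gamma_R$ and $q=\gamma_y$. The constant output $q^{\otimes m}$ is private. It attains $(\sqrt{c(\gamma)},\mathcal W_2(p,q))$, by Lemma 3 and the bound $\mathcal W(q^{\otimes m},P)\le\sqrt m\,\mathcal W_2(p,q)$. Mixtures of these laws attain convex combinations, because $\mathcal W$ is convex. A diagonal argument gives the closure.

*(ii)* The lower bound is Lemma 4. For the upper bound, fix $0<R'<R+\kappa$. Shannon's source coding theorem (Berger 1971) provides sets $\mathcal C$ of at most $e^{mR'}$ points with

$$
\mathbb E\,\mathrm{dist}(X',\mathcal C)^2\le m\,(D(R')+o(1)).
$$

Project $\mathcal C$ onto the ball of radius $C\sqrt m$, where $C^2>\int|x|^2dp$. This increases the expected distance by at most $\mathbb E(\|X'\|-C\sqrt m)_+=o(\sqrt m)$.

Assign each record to its nearest codeword. Add independent integer noise to every count, with mass function

$$
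\omega(k)\propto e^{-(\varepsilon-\sqrt\varepsilon)k}\quad(k\ge0),\qquad\omega(k)\propto e^{\sqrt\varepsilon\,k}\quad(k\le0).
$$

We have $\omega(k-1)/\omega(k)\le e^{\varepsilon-\sqrt\varepsilon}$ and $\omega(k+1)/\omega(k)\le e^{\sqrt\varepsilon}$. Replacing a record raises at most one count and lowers at most one, so the noisy counts are $(\varepsilon,0)$-DP.

Output their normalized positive parts, or any codeword if all of them vanish. Negative noise matters only at the at most $n$ occupied codewords. The expected $\ell_1$ error of the positive parts is therefore

$$
O\big(e^{mR'-\varepsilon+\sqrt\varepsilon}+ne^{-\sqrt\varepsilon}\big)=o(n).
$$

Hence the output is within expected total variation $o(1)$ of the quantized empirical law, and so within expected $\mathcal W$-distance $o(\sqrt m)$ of it. This gives $\limsup L_m\le\sqrt{D(R')}$. Let $R'\uparrow R+\kappa$ along a diagonal, using that the convex function $D$ is continuous on $(0,\infty)$. ∎

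### A.3 Proof of Theorem 3

The next lemma collects classical facts in the form we need. For $\beta>0$, put

$$
Z_q(x)=\int e^{-\beta|x-y|^2}q(dy),\qquad F(q)=-\int\log Z_q\,dp,
$$

and let $\gamma^q(dx,dy)=Z_q(x)^{-1}e^{-\beta|x-y|^2}p(dx)\,q(dy)$.

**Lemma 5 (Reproduction Law).** *Let $p$ have a density and a finite second moment, and let $R>0$. Then $D(R)>0$, and there is $\beta>0$ such that every $\gamma$ with first marginal $p$ satisfies*

$$
I(\gamma)+\beta c(\gamma)\ge R+\beta D(R).\tag{2}
$$

*Equality holds for exactly one $\gamma$, which is the minimizer defining $D(R)$. It equals $\gamma^{q_R}$ and has information $R$. Moreover, $\min F=F(q_R)=R+\beta D(R)$.*

**Proof.** The minimum defining $D(R)$ is attained, by tightness and lower semicontinuity. It is positive because the diagonal coupling has infinite information. The function $D$ is convex, and finite quantizers show that it tends to zero. So it has a supporting line at $R$ with negative slope $-1/\beta$, which is (2). Every minimizer for $D(R)$ attains equality in (2) and has information $R$.

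For any $q$,

$$
\mathrm{KL}(\gamma\,\|\,p\otimes q)+\beta c(\gamma)=F(q)+\mathrm{KL}(\gamma\,\|\,\gamma^q).
$$

Also $I(\gamma)\le\mathrm{KL}(\gamma\,\|\,p\otimes q)$, with equality at $q=\gamma_y$. Taking $\gamma=\gamma^q$ shows that $F(q)\ge R+\beta D(R)$ for all $q$. If $\gamma$ attains equality in (2), taking $q=\gamma_y$ shows that $q$ minimizes $F$ and that $\gamma=\gamma^q$.

By strict concavity of the logarithm, two minimizers of $F$ have the same $Z_q$ $p$-almost everywhere, hence on a set of positive Lebesgue measure. These functions are real analytic, so they agree everywhere. Gaussian convolution is injective, so the minimizers coincide. ∎

**Proof of Theorem 3.** Assumption C with $q=q_R$ and Lemma 3 give $\limsup L_m\le\sqrt{D(R)}$. Take any subsequential limit $\tau$. By Lemma 4, $\tau_{xy}\in\Gamma_R$ and $\mathbb E\sqrt{c(\tau_{xy})}\le\sqrt{D(R)}$. Hence, almost surely, $c(\tau_{xy})=D(R)$ and $\tau_y=q_R$. Since the subsequence was arbitrary, $L_m\to\sqrt{D(R)}$ and $\liminf E_m\ge\mathcal W_2(p,q_R)$.

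We now identify the individual marginals. Let $(\xi,\zeta,V)$ have law $\mathbb E\tau$. Then $\mathbb E|\xi-\zeta|^2=D(R)$, and joint convexity of the divergence gives $I(\xi;\zeta,V)\le R$.

Given $\widehat Q$, the group $Y^{(j)}$ has law $\widehat Q^{(j)}$. So for continuous $f$ and $g$,

$$
\mathbb E\int\Big(f(y)-\int f\,dv\Big)g(v)\,d\tau_m=0 .
$$

Passing to the limit shows that the law of $\zeta$ given $V$ is $V$.

If $R=0$, then $\xi$ and $\zeta$ are independent. The identity $\mathbb E|\xi-\zeta|^2=D(0)$ then forces $\zeta$ to equal the mean of $p$, and so $V=q_0$.

If $R>0$, then $n\to\infty$. Given $(\mathcal D,\widehat Q)$, the group $X^{(j)}$ is uniform over $n$ independent draws from $p$. Therefore

$$
\Big|\mathbb E\int\Big(f(x)-\int f\,dp\Big)g(v)\,d\tau_m\Big|\le\frac{\|f\|_\infty\|g\|_\infty}{\sqrt n}\to0,
$$

so $\xi$ is independent of $V$. The conditional law $\gamma_V$ of $(\xi,\zeta)$ given $V$ thus has marginals $p$ and $V$, and

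$$
\mathbb E\big[I(\gamma_V)+\beta c(\gamma_V)\big]=I(\xi;\zeta\mid V)+\beta D(R)\le R+\beta D(R).
$$

By Lemma 5, $V=q_R$ almost surely.

In both cases, for a uniformly random $j$, the marginal $\widehat Q^{(j)}$ converges in probability to $q_R$ in $\mathcal V$. Since $q_R$ has no mass at infinity, it also converges in the bounded metric $\rho$.

To see that $q_R\ne p$, let $(\xi,\zeta)$ follow the optimal coupling. Replacing $\zeta$ by $\mathbb E[\xi\mid\zeta]$ does not increase information, so optimality forces $\zeta=\mathbb E[\xi\mid\zeta]$. Thus $\mathbb E|\zeta|^2=\mathbb E|\xi|^2-D(R)<\mathbb E|\xi|^2$.

Finally, suppose that $(\log n)/m\to\infty$. Resampling within the cells of a finite partition couples $p$ with itself at finite information and arbitrarily small cost. Lemma 3 gives $\mathbb E\,\mathcal W(P,P_n)=o(\sqrt m)$. Assumption C with $q=p$ and the triangle inequality give $E_m\to0$. ∎

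### A.4 Proof of Theorem 4

Fix the sample. In this proof, let $(X,Y)$ be an optimal coupling of $P_n$ and $P$, and put $r=\|X-Y\|/\sqrt m$.

A chord of angle $\varphi\in[-\pi,\pi]$ has length at least $2|\varphi|/\pi$. So for any $x$ in the support of $P$ and any $\theta>0$,

$$
\mathbb E\,e^{-\theta\|x-Y\|^2}\le\Big(\frac{\sqrt\pi}{4\sqrt\theta}\Big)^m .
$$

Apply Markov's inequality with $\theta=1/(2z^2)$ and take a union bound over the records. This gives

$$
\mathbb P(r\le z)\le n(2z)^m=(z/r_0)^m,\qquad r_0=\tfrac12n^{-1/m}.
$$

Integrating yields $\mathbb E[1/r]\le\frac{m}{(m-1)r_0}\le2/r_0$. By Jensen's inequality, $\mathbb Er\ge r_0/2$.

Since $\|X\|^2=\|Y\|^2=m$, for $u\in[0,1]$ we have

$$
\frac{\|X-(1-u)Y\|}{\sqrt m}=\sqrt{r^2+u^2-ur^2}\le r+\frac{u^2}{2r}-\frac{ur}2 .
$$

At $u=r_0^2/8$, the right side has mean at most $\mathbb Er-r_0^3/64$. Therefore

$$
\mathcal W(P^{1-u},P_n)\le\mathcal W(P,P_n)-\frac{\sqrt m}{512}\,n^{-3/m}.
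$$

Combine this with the hypothesis and with $\mathcal W(P,P_n)\le\mathcal W(P,\widehat Q)+\mathcal W(\widehat Q,P_n)$. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** Write $Z=Z_{q_R}$, which is bounded away from zero on $[0,1]$, and put

$$
H(y)=\int e^{-\beta(x-y)^2}Z(x)^{-1}p(dx).
$$

Differentiating $F((1-t)q_R+t\delta_y)$ at $t=0$ gives $H\le1$. Since $\int H\,dq_R=1$, every point of $S$ is a global maximum of $H$. So $H'=0$ and $H''\le0$ on $S$.

Let $w(dx)=e^{-\beta x^2}Z(x)^{-1}p(dx)$. The zeros of $H'$ are the real zeros of the entire function

$$
G(z)=\int(x-z)e^{2\beta xz}w(dx),
$$

and these lie in $[0,1]$. With $A=\int e^{-2\beta x}w(dx)$, we have $G(-1)\ge A$ and $|G(z)|\le6e^{8\beta}A$ on $|z+1|\le4$. By Jensen's formula, $G$ has at most $\log(6e^{8\beta})/\log2\le3+12\beta$ zeros in $|z+1|\le2$. Hence $|S|\le3+12\beta$.

Integrating $H''\le0$ against $q_R$ gives $2\beta D(R)\le1$. Since $\sqrt{\beta/\pi}\,Z$ is a probability density, Gibbs' inequality gives

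$$
h(p)+\tfrac12\log(\beta/\pi)\le F(q_R)=R+\beta D(R)\le R+\tfrac12 .
$$

Thus $\beta\le\pi e^{1+2R-2h(p)}$, and the upper bound follows from $12\pi e<103$. The lower bound is $R=I(\gamma^{q_R})\le\log|S|$. The last assertion follows from Theorem 3. ∎

**Proof of Corollary 2.** Let $\Sigma$ be the covariance of $p$, with eigenvalues $\lambda_i$. By reverse water-filling (Berger 1971), $q_R=N(0,\psi(\Sigma))$, where $\psi(t)=(t-\theta)_+$ and $\theta$ solves $\frac12\sum_i(\log(\lambda_i/\theta))_+=R$.

Put $u_\pm=(1,\pm1,0)/\sqrt2$. The vector $u_-$ is an eigenvector with eigenvalue $1$. On the span of $u_+$ and $(0,0,1)$, the matrix $\Sigma$ acts as

$$
\begin{pmatrix}1&\sqrt2\\ \sqrt2&2+e^{-R}\end{pmatrix}.
$$

Its eigenvalues satisfy $\lambda_+\ge3$ and $\lambda_+\lambda_-=e^{-R}$. If $\theta\le\lambda_-$, the rate would be at least $\frac12\log(\lambda_+/\lambda_-^2)>R$. If $\theta\ge\lambda_+$, it would be zero. So $\lambda_-<\theta<\lambda_+$.

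The spectral measure of $\Sigma$ at $u_+$ has mean $1$ and charges both $\lambda_-$ and $\lambda_+$. Since $\psi$ is convex and not affine between them,

$$
2\,\psi(\Sigma)_{12}=u_+^\top\psi(\Sigma)u_+-\psi(1)>0 .
$$

Thus $q_R$ lies outside the weakly closed set of laws whose first two coordinates are independent. Theorem 3 and Markov's inequality complete the proof. ∎
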